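# Dimension-Free Learning of Linear Dynamical Systems via Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction with the square loss against linear dynamical systems when three difficulties are present together: the hidden dimension is unbounded, the eigenvalues are complex with no stability margin, and the data are adversarial. Existing dimension-free guarantees restrict the location of the eigenvalues. We show that the Hankel singular values alone determine the difficulty of the problem. For scalar systems whose $k$-th Hankel singular value is at most $s_k$, the minimax regret is $\max_{k\le T}\min\{k,s_k\sqrt{kT}\}$ up to one logarithmic factor. A single polynomial-time algorithm attains this rate on every ball of every unitarily invariant Hankel norm. For the nuclear norm, the standard convex proxy for system order, its regret is $O(T^{1/3}\log T)$. In contrast, every forecaster that is linear in the labels suffers $\Omega(\sqrt T)$. The algorithm uses sparse coding on a multi-scale dictionary of filters to learn the center of a ridge regression.

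## 1 Introduction

A predictor with long memory is often a linear dynamical system with a very large hidden state. A vibrating structure, for example, has countless resonances. Many of them decay slowly, but most are weak. Counting these resonances says little about how hard the structure is to predict, and neither does the slowest decay rate. This paper identifies a quantity that does.

We consider the following game with a known horizon $T\ge2$. In round $t$,

1. The environment reveals an input $u_t\in\mathbb R^d$ with $\|u_t\|\le1$.
2. We predict $\hat y_t\in\mathbb R^q$.
3. The environment reveals a label $y_t\in\mathbb R^q$ with $\|y_t\|\le1$, and we pay $\|y_t-\hat y_t\|^2$.

No model is assumed for the data. A comparator is a causal filter $h=(h_j)_{j\ge0}$ with $h_j\in\mathbb R^{q\times d}$, and the regret is
$$
\mathrm{Reg}_T(h):=\sum_{t=1}^T\|y_t-\hat y_t\|^2-\sum_{t=1}^T\|y_t-(h*u)_t\|^2,\qquad (h*u)_t:=\sum_{j=0}^{t-1}h_ju_{t-j}.
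$$
The system with state $x_t=Ax_{t-1}+Bu_t$, initial state $x_0=0$ and output $Cx_t$ corresponds to $h_j=CA^jB$. Including a rescaled $y_{t-1}$ in $u_t$ covers ARMA predictors and steady-state Kalman filters.

A regret bound is *dimension-free* if it does not depend on the size of $A$. Spectral filtering [HSZ17] gives such a bound, with no stability margin, when $A$ is symmetric. Removing symmetry has been a goal ever since. The available extensions either pay for the complex modes [HLS+18, RAH26] or restrict their phases [MH25, MH26]. Some restriction is necessary, because even filters of gain at most one force linear regret (Theorem 3). This leaves the following problem.

> Which systems with arbitrary complex eigenvalues admit dimension-free regret, at what rate, and can that rate be attained efficiently?

We answer it in terms of the block *Hankel operator* $\Gamma(h):=(h_{i+j})_{i,j\ge0}$ and its singular values $\sigma_1\ge\sigma_2\ge\cdots$. These are the basic invariants of model reduction [Glo84]. The number of nonzero ones is the minimal hidden dimension. Their sum $\|\Gamma(h)\|_*$, the *Hankel nuclear norm*, is a standard regularizer in system identification [FHB01, SBTR12].

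### 1.1 Contribution

Our starting point is the sparse coding framework of Zhang, Cutkosky and Paschalidis [ZCP23], developed for dynamic regret with Lipschitz losses. It assigns a parameter-free learner to each atom of a dictionary and adds up their outputs. The regret is then governed by an $\ell_1$ norm of coefficients, which approximation theory bounds separately. We take this idea in two steps.

1. First, we make sparse coding benefit from the curvature of the square loss. The parameter-free learners choose the *center* of a ridge regression, which caps the total squared gradient that each of them receives. With $\ell_2$-bounded features and $\ell_1$-bounded coefficients, the regret falls from $\tilde O(\sqrt T)$ to $\tilde O(T^{1/3})$.

2. Second, we apply this to a dictionary of filters whose coefficients are controlled by Hankel singular values. For a nonincreasing sequence $s$, let
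$$
M_T(s):=\max_{1\le k\le T}\min\left\{dk,\ s_k\sqrt{kT},\ T\right\}.\tag{1}
$$
For scalar labels, we prove the following.
   - The minimax regret over $\{h:\sigma_k\le s_k\text{ for all }k\}$ is $M_T(s)$ up to one logarithmic factor, for every $s$.
   - One deterministic polynomial-time algorithm is minimax up to $O(\log T)$ on all balls of all unitarily invariant norms of $\Gamma(h)$. It needs neither the norm nor the radius.
   - On the nuclear norm ball, every forecaster that is linear in the labels is polynomially suboptimal.

| Method | Restriction on the spectrum | Regret on $\{\lVert\Gamma(h)\rVert_*\le1\}$ |
|---|---|---|
| Spectral filtering [HSZ17] | real | not covered |
| Extensions [HLS+18, RAH26] | few complex modes or phases | not covered |
| Preconditioning [MH25, MH26] | restricted phases | not covered |
| Any linear forecaster (Proposition 5) | none | $\Omega(\sqrt T)$ |
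| **Ours** (Theorem 2) | none | $O(T^{1/3}\log T)$ |
| Any forecaster (Theorem 3) | none | $\Omega(T^{1/3})$ |

*Table 1: Dimension-free regret with $d=q=1$ and no stability margin.*

Two limits should be stated. For sequences $s$ that do not come from a norm, our matching forecaster can take exponential time. Also, comparators with poles exactly on the unit circle have unbounded Hankel operators, so our classes do not contain all the marginally stable systems treated in the first three rows.

### 1.2 Related work

**Online learning of linear systems.** Beyond Table 1, logarithmic regret is available against predictors whose memory fades at a given geometric rate [AHMS13]. See [PZ26] for a recent nonstochastic treatment of marginally stable systems. The analysis of [RAH26] assumes noiseless data and gives total loss $\tilde O(k^2)$, where $k$ counts, among others, the slow complex modes.

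Aggarwal [Agg26] studies minimax regret for logistic prediction under an envelope on the individual lag coefficients. The best such envelope for the unit nuclear ball is of order $1/j$, which leaves about $\sqrt T$ relevant lags. Going below $\sqrt T$ requires sparsity in frequency as well.

**Hankel operators.** Peller's theorem identifies Hankel operators in Schatten classes with Besov spaces [Pel03, Chapter 6]. Lemma 2 is a finite version of its cases $p=1,2$ in one direction, and its proof follows the classical idea of testing on dyadic blocks. The related atomic decomposition was used for batch identification in [SBTR12]. There, noisy frequency samples give squared error of order $T^{-1/2}$, with a factor depending on the stability margin.

**Online nonparametric regression.** The exponents we obtain for Schatten classes are those that [RS14] associate, nonconstructively, with sequential entropy $\epsilon^{-p}$. The chaining forecaster of [GG15] runs gradient methods around every point of a net, which is exponentially large in general. Wavelets and parameter-free learners give efficient algorithms for Besov functions of a low-dimensional covariate [LGW25]. In our problem the covariate is the entire input history.

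**Sparse plus dense regression.** The batch counterpart of our framework is the lava estimator [CHL17], which runs the Lasso after profiling out a ridge component. Learning the center of a ridge penalty also appears in meta-learning, across tasks [DCSP18]. We learn it within one adversarial sequence.

### 1.3 Notation

We write $[a:b]$ for an interval of integers and set $u_t=0$ for $t\le0$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For a bounded operator, $\sigma_k$ is its operator-norm distance to the operators of rank less than $k$. The minimax regret over a class $\mathcal H$, with randomized forecasters allowed, is $\mathrm{Reg}^*_T(\mathcal H)$.

## 2 The general framework

This section treats an arbitrary dictionary. Linear systems return in Section 3.

### 2.1 Setting

Before predicting, we observe a feature vector $z_t=(z_{t,1},\dots,z_{t,N})\in\mathbb R^{dN}$, with one block $z_{t,n}\in\mathbb R^d$ per atom. We assume $\|z_t\|^2\le\kappa$ and allow arbitrary correlations between atoms. A comparator is a matrix $W=[W_1,\dots,W_N]$ with blocks $W_n\in\mathbb R^{q\times d}$, and it predicts $Wz_t$. Let $\|W\|_1:=\sum_n\|W_n\|$.

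### 2.2 Main result

**A single atom.** Each atom uses an exponential-potential learner in the style of [MO14, MK20]. It is particularly simple here, because a bound $V$ on the total squared gradient will be known in advance. Given $\varepsilon,V>0$, let $\eta=1/(2\sqrt V)$ and $\Phi(S)=\cosh(\eta\|S\|)$. After receiving gradients $g_1,\dots,g_{t-1}$, output
$$
w_t=\varepsilon\exp\Big(-2\eta^2\sum_{\tau<t}\|g_\tau\|^2\Big)\,\nabla\Phi\Big(-\sum_{\tau<t}g_\tau\Big).\tag{2}
$$

**Lemma 1.** *If $\sum_t\|g_t\|^2\le V$, then for all $w$,*
$$
\sum_{t=1}^T\langle g_t,w_t-w\rangle\le\varepsilon+2\|w\|\sqrt V\log\big(1+4\|w\|\sqrt V/\varepsilon\big).
$$

**The full dictionary.** For $\lambda>0$, define
$$
\Lambda_t=\lambda I+\sum_{\tau\le t}z_\tau z_\tau^\top,\qquad v_t=\Lambda_{t-1}^{-1}z_t,\qquad\gamma_t=\frac1{1+z_t^\top v_t}.
$$
Ridge regression with penalty $\lambda\|W-P\|^2$ predicts
$$
r_t(P)=\Big(\lambda P+\sum_{\tau<t}y_\tau z_\tau^\top\Big)v_t.
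$$
This is affine in the center $P$, so choosing $P$ is an online convex problem. To make it Lipschitz, we use the Huber function $\psi$, defined by $\psi(e)=\|e\|^2$ for $\|e\|\le2$ and $\psi(e)=4\|e\|-4$ otherwise.

> **Algorithm 1: Ridge regression with a sparse-coded center.**
>
> Input: $\lambda>0$. Start $N$ copies of (2) on $\mathbb R^{q\times d}$, with $V=16d\lambda$ and $\varepsilon=1/N$. In round $t$:
> 1. Receive $z_t$. Concatenate the outputs of the copies into $P_t$.
> 2. Predict the Euclidean projection $\hat y_t$ of $r_t(P_t)$ onto the unit ball.
> 3. Receive $y_t$ and define $f_t(P)=\gamma_t\,\psi(y_t-r_t(P))$.
> 4. Send the $n$-th block of $\nabla f_t(P_t)$ to the $n$-th copy.

**Theorem 1.** *For all $W$ and $P$, Algorithm 1 satisfies*
$$
\sum_{t=1}^T\|y_t-\hat y_t\|^2-\sum_{t=1}^T\|y_t-Wz_t\|^2\le1+\frac{4\kappa T}\lambda+\lambda\|W-P\|^2+8\sqrt{d\lambda}\,\|P\|_1\log\big(1+16N\sqrt{d\lambda}\,\|P\|_1\big).
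$$

The split of $W$ into a sparse part $P$ and a dense part $W-P$ is chosen only in the analysis. Three cases illustrate the bound.

- *Dense comparators.* Taking $P=0$ and tuning $\lambda$ gives the usual $O(1+\|W\|\sqrt{\kappa T})$.
- *Sparse comparators.* Taking $P=W$ gives $\tilde O(1+(d\kappa T\|W\|_1^2)^{1/3})$. Each unit of $\ell_1$ norm costs about $\sqrt{d\lambda}$, however strongly its atom is excited.
- *Haar features in time.* For the scalar Haar dictionary of [ZCP23], $\kappa=O(\log T)$, and a bounded sequence of bounded path length has $\|W\|_1=O(\log T)$. This recovers the known $\tilde O(T^{1/3})$ dynamic regret of [BW21].

## 3 The Hankel forecaster

We now need a dictionary with small $\kappa$ on which the nuclear norm of $\Gamma(h)$ controls the $\ell_1$ norm of the coefficients.

### 3.1 A dictionary of filters

We cut the lags into dyadic blocks and use sinusoids within each block. Longer lags thus get finer frequency resolution, so the dictionary acts like a wavelet system on the frequency axis.

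Let $\operatorname{cas}x=\cos x+\sin x$. We will use the Hartley orthogonality relation
$$
\sum_{l=0}^{K-1}\operatorname{cas}\frac{2\pi lj}K\operatorname{cas}\frac{2\pi lj'}K=K\cdot\mathbf 1[j\equiv j'\bmod K].\tag{3}
$$
The first four features are the delays $u_t,u_{t-1},u_{t-2},u_{t-3}$. For every power of two $n$ with $4\le n<T$ and every $l\in[0:4n-1]$, we add
$$
z_{t,(n,l)}=\frac1{4n}\sum_{j=n}^{2n-1}\operatorname{cas}\Big(\frac{2\pi lj}{4n}\Big)u_{t-j}.
$$
There are $N\le8T$ atoms. By (3), each scale contributes at most $1/4$ to $\|z_t\|^2$, so we may take $\kappa=4+\frac14\log_2T$.

Let $\Gamma_T(h)$ consist of the first $T$ block rows and the first $2T$ block columns of $\Gamma(h)$.

**Lemma 2.** *There is a linear map $\mathcal W:\mathbb R^{qT\times2dT}\to\mathbb R^{q\times dN}$ such that every matrix $X$, Hankel or not, satisfies*
$$
\|\mathcal W(X)\|_1\le34\|X\|_*,\qquad\|\mathcal W(X)\|\le4\|X\|.
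$$
*Moreover, $\mathcal W(\Gamma_T(h))z_t=(h*u)_t$ for every filter $h$ and all $t\le T$.*

> **Algorithm 2: The Hankel forecaster.**
>
> Run Algorithm 1 on these features for each power of two $\lambda\in[1,T]$. Predict the weighted average of the copies, with weights proportional to $\exp(-\frac18\cdot\text{past loss})$.

**Computation.** Each copy updates $\Lambda_t^{-1}$ by the Sherman–Morrison formula. A round takes $O((d^2T^2+qdT)\log T)$ arithmetic operations and elementary function evaluations in total.

### 3.2 Main result

**Theorem 2 (Upper bound).** *For every data sequence, every filter $h$ with bounded Hankel operator, every $\lambda\in[1,T]$ and every integer $m\ge0$, Algorithm 2 satisfies*
$$
\mathrm{Reg}_T(h)\lesssim\Big(\frac T\lambda+\sqrt{d\lambda}\sum_{k\le m}\sigma_k\Big)\log T+\lambda\sum_{k=m+1}^{qT}\sigma_k^2.
$$
*In particular,*
$$
\mathrm{Reg}_T(h)\lesssim\Big(1+d^{1/3}\,\|\Gamma(h)\|_*^{2/3}\,T^{1/3}\Big)\log T.\tag{4}
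$$

**Theorem 3 (Lower bound).** *Let $q=1$, $k\in[1:T]$ and $s>0$. Let $\mathcal H_{k,s}$ contain the filters supported on $[0:k-1]$ whose gain $\sup_\theta\|\sum_jh_je^{\mathrm ij\theta}\|$ is at most $s$. These filters have $\sigma_1\le s$ and $\sigma_{k+1}=0$, and*
$$
\mathrm{Reg}^*_T(\mathcal H_{k,s})\gtrsim\min\{dk,\ s\sqrt{kT},\ T\}.
$$

The two bounds meet. Recall that a unitarily invariant norm is a symmetric, monotone norm $\mathsf N$ applied to the singular values. Let $\mathbf 1_k$ be the sequence of $k$ ones followed by zeros.

**Theorem 4 (Minimax regret).** *Let $q=1$.*

*(a) Let $\mathcal H=\{h:\mathsf N(\sigma_1,\sigma_2,\dots)\le\nu\}$ for any such norm and any $\nu>0$. Put $s_k=\nu/\mathsf N(\mathbf 1_k)$. Then*
$$
M_T(s)\lesssim\mathrm{Reg}^*_T(\mathcal H)\lesssim(1+M_T(s))\log T,
$$
*and Algorithm 2 attains the upper bound.*

*(b) Let $\mathcal H=\{h:\sigma_k\le s_k\text{ for all }k\}$ for any nonincreasing, nonnegative sequence $s$. Then*
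$$
M_T(s)\lesssim\mathrm{Reg}^*_T(\mathcal H)\lesssim(1+M_T(s))\log\big(T(2+s_1)\big).
$$

**Example 1 (A bank of resonators).** Let $d=q=1$ and
$$
h_j=\sum_ig_i(1-\rho_i)\rho_i^j\cos(\theta_ij+\phi_i),\qquad 0\le\rho_i<1,\qquad\sum_i|g_i|\le1.
$$
The sequence $(a^j)_{j\ge0}$ has a rank-one Hankel operator of norm $1/(1-|a|^2)$, so $\|\Gamma(h)\|_*\le1$. The regret is therefore $O(T^{1/3}\log T)$, uniformly over the number of resonators, their frequencies and their decay rates. If $(h*u)_t$ is the conditional mean of $y_t$, our average squared error in estimating it is $O(T^{-2/3}\log T)$ in expectation, with no excitation condition on the inputs.

**Example 2 (Power laws).** Let $d=q=1$ and $s_k=k^{-1/p}$. Then $M_T(s)$ is of order $T^{p/(p+2)}$ for $0<p\le2$ and $T^{1-1/p}$ for $p\ge2$. These are also the rates for the unit Schatten-$p$ ball, which lies inside this envelope and contains each $\mathcal H_{k,s_k}$. Algorithm 2 attains them for all $p\ge1$ at once.

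**Proof sketch.** Split $\Gamma_T(h)$ into its top $m$ singular components and the remainder. Neither piece needs to be Hankel. Lemma 2 maps the first to coefficients of small $\ell_1$ norm and the second to coefficients of small $\ell_2$ norm, which is the split that Theorem 1 asks for. For the lower bound, we spread the input energy over about $k$ frequency bands and draw pure-noise labels. In hindsight, the comparator picks the favorable sign in each band.

**Linear forecasters.** Call a forecaster *linear* if, for each fixed input sequence, $\hat y_t$ is an affine function of $y_1,\dots,y_{t-1}$. This includes ridge regression, the Vovk–Azoury–Warmuth forecaster and unprojected gradient descent with preset step sizes, on any bank of input filters. No choice of filters lets these methods reach (4).

**Proposition 5.** *For $d=q=1$, every linear forecaster has worst-case regret $\Omega(\sqrt T)$ over $\{h:\|\Gamma(h)\|_*\le1\}$.*

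The proof uses the second-moment argument of [DLM90]. A similar separation for trend forecasting appears in [BW19].

## 4 Conclusion

Hankel singular values characterize dimension-free online prediction against linear systems, with no condition on phases or stability margins. Sparse coding makes this characterization efficient on every unitarily invariant norm ball. Two questions remain within this setting.

- What is the exact logarithmic factor for the nuclear norm ball?
- Can the shift structure of the features reduce the time per round to $o(T)$?

## References

[Agg26] V. Aggarwal. Sharp minimax regret for infinite-memory logistic prediction. arXiv:2608.26515, 2026.

[AHMS13] O. Anava, E. Hazan, S. Mannor, O. Shamir. Online learning for time series prediction. COLT, 2013.

[BW19] D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. NeurIPS, 2019.

[BW21] D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. COLT, 2021.

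[CBL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[CHL17] V. Chernozhukov, C. Hansen, Y. Liao. A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics*, 2017.

[DCSP18] G. Denevi, C. Ciliberto, D. Stamos, M. Pontil. Learning to learn around a common mean. NeurIPS, 2018.

[DLM90] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.

[FHB01] M. Fazel, H. Hindi, S. Boyd. A rank minimization heuristic with application to minimum order system approximation. American Control Conference, 2001.

[GG15] P. Gaillard, S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.

[Glo84] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *International Journal of Control*, 1984.

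[HLS+18] E. Hazan, H. Lee, K. Singh, C. Zhang, Y. Zhang. Spectral filtering for general linear dynamical systems. NeurIPS, 2018.

[HSZ17] E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.

[LGW25] P. Liautaud, P. Gaillard, O. Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. 2025.

[MH25] A. Marsden, E. Hazan. Dimension-free regret for learning asymmetric linear dynamical systems. 2025.

[MH26] A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

[MK20] Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT, 2020.

[MO14] H. B. McMahan, F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. COLT, 2014.

[Pel03] V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

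[PZ26] C.-F. Pai, Y. Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

[RAH26] Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

[RS14] A. Rakhlin, K. Sridharan. Online non-parametric regression. COLT, 2014.

[Rud59] W. Rudin. Some theorems on Fourier coefficients. *Proceedings of the AMS*, 1959.

[SBTR12] P. Shah, B. Bhaskar, G. Tang, B. Recht. Linear system identification via atomic norm regularization. CDC, 2012.

[ZCP23] Z. Zhang, A. Cutkosky, I. Ch. Paschalidis. Unconstrained dynamic regret via sparse coding. arXiv:2301.13349, 2023.

[ZK10] F. Zhdanov, Y. Kalnishkan. An identity for kernel ridge regression. ALT, 2010.

# Appendix

**Organization.** Appendix A proves Lemma 1 and Theorem 1. Appendix B proves Lemma 2 and Theorem 2. Appendix C contains the lower bounds, and Appendix D proves Theorem 4.

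We use one standard fact about aggregation. The square loss on the unit ball is $\frac18$-exp-concave. Hence exponential weighting of $J$ forecasters with values in the ball has regret at most $8\log J$ against each of them [CBL06, Section 3.3]. Any forecaster with values in the ball also has regret at most $4T$.

## A Detail on the general framework

### A.1 Proof of Lemma 1

The function $\Phi$ is smooth, with $\|\nabla\Phi\|\le\eta\Phi$. Its Hessian has eigenvalues $\eta^2\cosh(\eta\|S\|)$ and $\eta\sinh(\eta\|S\|)/\|S\|$, both at most $\eta^2\Phi(S)$.

Let $S_t=-\sum_{\tau\le t}g_\tau$. Fix $t$, and write $S=S_{t-1}$ and $x=\eta\|g_t\|\le1/2$. On the segment from $S$ to $S_t$ we have $\Phi\le e^x\Phi(S)\le2\Phi(S)$. Taylor's theorem gives
$$
\Phi(S_t)\le\Phi(S)-\langle\nabla\Phi(S),g_t\rangle+x^2\Phi(S)\le e^{2x^2}\big(\Phi(S)-\langle\nabla\Phi(S),g_t\rangle\big).
$$
The second step holds because the last parenthesis is at least $\Phi(S)/2$.

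Thus $\Psi_t:=\varepsilon\exp(-2\eta^2\sum_{\tau\le t}\|g_\tau\|^2)\Phi(S_t)$ satisfies $\Psi_t\le\Psi_{t-1}-\langle g_t,w_t\rangle$. Summing and using $2\eta^2V=1/2$,
$$
\sum_t\langle g_t,w_t-w\rangle\le\varepsilon+\|w\|\|S_T\|-\frac\varepsilon2e^{\eta\|S_T\|-1/2}.
$$
For $w=0$ we are done. Otherwise, maximizing over $\|S_T\|$ bounds the right side by $\varepsilon+\frac{\|w\|}\eta\log\frac{2\|w\|}{\varepsilon\eta}$. Substituting $\eta$ proves the claim. ∎

### A.2 Proof of Theorem 1

**Step 1: the loss of a fixed center.** We use the ridge identity of [ZK10]:
$$
\sum_{t=1}^T\gamma_t\|y_t-r_t(P)\|^2=\min_W\Big\{\sum_{t=1}^T\|y_t-Wz_t\|^2+\lambda\|W-P\|^2\Big\}.\tag{5}
$$
To verify it, let $W'$ minimize the objective after $t-1$ rounds, so that $W'z_t=r_t(P)$. At $W'+\Delta$, that objective exceeds its minimum by $\operatorname{tr}(\Delta\Lambda_{t-1}\Delta^\top)$. Round $t$ therefore raises the minimum by
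$$
\min_\Delta\Big\{\operatorname{tr}(\Delta\Lambda_{t-1}\Delta^\top)+\|y_t-r_t(P)-\Delta z_t\|^2\Big\}=\gamma_t\|y_t-r_t(P)\|^2.
$$
Since $\psi(e)\le\|e\|^2$, (5) implies that for all $P$ and $W$,
$$
\sum_tf_t(P)\le\sum_t\|y_t-Wz_t\|^2+\lambda\|W-P\|^2.\tag{6}
$$

**Step 2: the loss of the algorithm.** Projection gives $\|y_t-\hat y_t\|^2\le\min\{4,\|y_t-r_t(P_t)\|^2\}$. This is at most both $4$ and $\psi(y_t-r_t(P_t))$. Average these two bounds with weights $1-\gamma_t$ and $\gamma_t$, and use $1-\gamma_t\le z_t^\top v_t\le\kappa/\lambda$. For any sequence of centers, we get
$$
\sum_t\|y_t-\hat y_t\|^2\le\sum_tf_t(P_t)+\frac{4\kappa T}\lambda.\tag{7}
$$

**Step 3: the gradient budget.** The Sherman–Morrison formula reads $\Lambda_{t-1}^{-1}-\Lambda_t^{-1}=\gamma_tv_tv_t^\top$. It telescopes to
$$
\sum_t\gamma_tv_tv_t^\top\preceq\lambda^{-1}I.
$$
Taking the trace of the $n$-th diagonal block gives $\sum_t\gamma_t\|v_{t,n}\|^2\le d/\lambda$.

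The $n$-th copy receives $g_{t,n}=-\lambda\gamma_t\nabla\psi(y_t-r_t(P_t))\,v_{t,n}^\top$. Since $\|\nabla\psi\|\le4$ and $\gamma_t\le1$,
$$
\sum_t\|g_{t,n}\|^2\le16\lambda^2\cdot\frac d\lambda=V.
$$
So Lemma 1 applies to every copy. By convexity of $f_t$, summing over the copies gives
$$
\sum_t\big(f_t(P_t)-f_t(P)\big)\le1+8\sqrt{d\lambda}\sum_n\|P_n\|\log\big(1+16N\sqrt{d\lambda}\,\|P_n\|\big),
$$
where $P_n$ is the $n$-th block of the fixed matrix $P$. Combine this with (6) and (7). ∎

## B Detail on the Hankel forecaster

### B.1 Proof of Lemma 2

Index the $q\times d$ blocks $X_{i,i'}$ from zero. Give the delay $j\in[0:3]$ the coefficient $X_{0,j}$. At scale $n$, set
$$
I_n=[n/4:n/2-1],\qquad J_n=[n/2:2n-1],\qquad\omega_l=\frac{2\pi l}{4n},
$$
and define
$$
\mathcal W(X)_{(n,l)}=\frac4n\sum_{i\in I_n}\sum_{i'\in J_n}\operatorname{cas}\big(\omega_l(i+i')\big)X_{i,i'}.
$$
All sums $i+i'$ here lie in $[0:4n-1]$. The sets $I_n$ are disjoint and exclude $0$. Each index belongs to at most two of the sets $J_n$.

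**Reconstruction.** By (3), scale $n$ multiplies $u_{t-j}$, for $j\in[n:2n-1]$, by
$$
\frac4n\sum_{i\in I_n,\ j-i\in J_n}X_{i,j-i}.
$$
Every $i\in I_n$ satisfies $j-i\in J_n$, and $|I_n|=n/4$. For $X=\Gamma_T(h)$ the expression therefore equals $h_j$. The delays and the scales cover each lag below $T$ exactly once.

**The $\ell_2$ bound.** Each antidiagonal of $I_n\times J_n$ has at most $n/4$ blocks. By (3) and Cauchy–Schwarz,
$$
\sum_l\|\mathcal W(X)_{(n,l)}\|^2=\frac{64}n\sum_j\Big\|\sum_{i\in I_n,\ j-i\in J_n}X_{i,j-i}\Big\|^2\le16\sum_{i\in I_n,\,i'\in J_n}\|X_{i,i'}\|^2.
$$
The scales and the delays use disjoint rows, so $\|\mathcal W(X)\|^2\le16\|X\|^2$.

**The $\ell_1$ bound.** By the singular value decomposition, it suffices to treat $X=ab^\top$ with unit vectors $a$ and $b$, whose blocks are $a_i\in\mathbb R^q$ and $b_{i'}\in\mathbb R^d$. Let
$$
\alpha_l=\sum_{i\in I_n}e^{\mathrm i\omega_li}a_i,\qquad\beta_l=\sum_{i'\in J_n}e^{\mathrm i\omega_li'}b_{i'}.
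$$
Then $\mathcal W(X)_{(n,l)}=\frac4n(\operatorname{Re}+\operatorname{Im})(\alpha_l\beta_l^\top)$, which has norm at most $\frac{4\sqrt2}n\|\alpha_l\|\|\beta_l\|$. Parseval's identity gives $\sum_l\|\alpha_l\|^2=4n\|a_{I_n}\|^2$ and $\sum_l\|\beta_l\|^2=4n\|b_{J_n}\|^2$. Applying Cauchy–Schwarz over $l$ and then over $n$,
$$
\sum_{n,l}\|\mathcal W(X)_{(n,l)}\|\le16\sqrt2\sum_n\|a_{I_n}\|\|b_{J_n}\|\le32.
$$
The delays add $\sum_{j\le3}\|a_0\|\|b_j\|\le2$. ∎

### B.2 Proof of Theorem 2

Rounding $\lambda$ down to a power of two changes the bound by a constant factor. Aggregation costs $8\log(1+\log_2T)\lesssim\log T$. Since $T/\lambda\ge1$, it suffices to analyze one copy of Algorithm 1.

The matrix $\Gamma_T(h)$ has rank at most $qT$, and its singular values are at most those of $\Gamma(h)$. Let $X$ be its best approximation of rank at most $m$. Set $W=\mathcal W(\Gamma_T(h))$ and $P=\mathcal W(X)$. Lemma 2 gives
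$$
Wz_t=(h*u)_t,\qquad\|P\|_1\le34\sum_{k\le m}\sigma_k,\qquad\|W-P\|^2\le16\sum_{k=m+1}^{qT}\sigma_k^2.
$$
If $\sqrt{d\lambda}\sum_{k\le m}\sigma_k>T$, the trivial bound $4T$ proves the claim. Otherwise, the logarithm in Theorem 1 is $O(\log T)$. So is $\kappa$, and the first claim follows.

For (4), write $\nu=\|\Gamma(h)\|_*$, and take $m=qT$ and $\lambda=(T/(\sqrt d\,\nu))^{2/3}$. If this value is below $1$, then $(d\nu^2T)^{1/3}>T$ and the trivial bound applies. If it exceeds $T$, then $\sqrt{dT}\,\nu<1$, and $\lambda=T$ gives regret $O(\log T)$. ∎

## C Detail on the lower bounds

### C.1 A family of band-pass filters

For a scalar filter $b$, write $\hat b(\theta)=\sum_jb(j)e^{\mathrm ij\theta}$.

**Lemma 3.** *Let $1\le k\le L$ and $K=2\lceil k/2\rceil$. There are scalar filters $b_0,\dots,b_{K-1}$ supported on $[0:k-1]$, and an input $u\in\{\pm1\}^L$ extended by zeros, such that:*

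1. *$\sum_l|\hat b_l(\theta)|\le\sqrt2$ for all $\theta$.*
2. *$\sum_j|b_l(j)|\le1$ and $\|\Gamma(b_l)\|_*\le3$ for all $l$.*
3. *$\|\sum_lc_l\,b_l*u\|^2\le25L\|c\|^2/K$ for all $c\in\mathbb R^K$.*
4. *$\sum_l\sum_{t=1}^L(b_l*u)_t^2\ge L/8$.*

*Proof.* Let $n=K/2$, and let $w=\frac1n\mathbf 1_{[0:n-1]}*\mathbf 1_{[0:n-1]}$ be the triangular window. It takes values in $[0,1]$, is supported on $[0:2n-2]\subseteq[0:k-1]$, is symmetric about $n-1$, and sums to $n$. Set
$$
b_l(j)=\frac1Kw(j)\operatorname{cas}\frac{2\pi lj}K.
$$
Let $u$ be the Rudin–Shapiro signs, which satisfy $\sup_\theta|\sum_{t=1}^Lu_te^{\mathrm it\theta}|\le5\sqrt L$ [Rud59].

We have $|\hat w(\theta)|=\frac1n|\sum_{j<n}e^{\mathrm ij\theta}|^2$. By Parseval's identity, its sum over any $K'\ge n$ equally spaced frequencies is $K'$. Also, $\operatorname{cas}x$ is a combination of $e^{\pm\mathrm ix}$ with coefficients of modulus $1/\sqrt2$. These two facts give Part 1.

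For Part 2, $\sum_j|b_l(j)|\le\sqrt2n/K\le1$. The nonzero part of $\Gamma(w)$ is a submatrix of the $2K\times2K$ matrix with entries $w((i+j)\bmod2K)$. The singular values of that matrix are the values of $|\hat w|$ at $2K$ equally spaced frequencies, so $\|\Gamma(w)\|_*\le2K$. Modulating a filter by $e^{\mathrm ij\omega}$ multiplies its Hankel matrix on both sides by diagonal unitaries. Hence $\|\Gamma(b_l)\|_*\le2\sqrt2$.

For Part 3, (3) gives $\|\sum_lc_lb_l\|^2\le\|c\|^2/K$, and convolution with $u$ has operator norm at most $5\sqrt L$.

For Part 4, (3) and the symmetry of $w$ show that the sum equals
$$
\frac1K\sum_jw(j)^2(L-j)=\frac{L-n+1}K\sum_jw(j)^2.
$$
Finally, $L-n+1\ge L/2$, and $\sum_jw(j)^2\ge n/2$ by Cauchy–Schwarz. ∎

### C.2 Proof of Theorem 3

A Hankel operator is, up to reversing the columns, a submatrix of the two-sided convolution operator. So $\sigma_1$ is at most the gain. For $h\in\mathcal H_{k,s}$, only $k$ rows of $\Gamma(h)$ can be nonzero, so $\sigma_{k+1}=0$.

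**The data.** Let $d'=\min\{d,\lfloor T/k\rfloor\}$ and $L=\lfloor T/d'\rfloor\ge k$. Use $d'$ consecutive segments of length $L$. In segment $i$, play the input of Lemma 3 on coordinate $i$ and zero on the other coordinates. Any remaining inputs are zero. Let $f_{i,l}\in\mathbb R^T$ be the response of $b_l$ to coordinate $i$. Parts 3 and 4 give
$$
\sum_l\|f_{i,l}\|\ge\frac{\sum_l\|f_{i,l}\|^2}{\max_l\|f_{i,l}\|}\ge\frac{\sqrt{LK}}{40}.
$$
Draw the labels as independent uniform signs. Every forecaster has expected total loss at least $T$.

**The comparator.** For a parameter $a>0$, let coordinate $i\le d'$ of $h$ be
$$
a\sum_l\operatorname{sign}(\langle y,f_{i,l}\rangle)\,b_l,
$$
and let the other coordinates be zero. By Part 1, each coordinate has gain at most $\sqrt2a$, so $h$ has gain at most $a\sqrt{2d'}$. Since $k\le L$, at most two coordinates contribute to the output in any round. Thus $\|h*u\|^2\le2d'\cdot2a^2L\le4a^2T$.

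Khintchine's inequality states that $\mathbb E|\langle y,f\rangle|\ge\|f\|/\sqrt2$. Using $d'L\ge T/2$ and $K\ge k$,
$$
\mathbb E\,\mathrm{Reg}_T(h)\ge2a\sum_{i,l}\mathbb E|\langle y,f_{i,l}\rangle|-4a^2T\ge\frac{a\sqrt{d'kT}}{40}-4a^2T.
$$
Choose $a=\min\{s/\sqrt{2d'},\ \sqrt{d'k/T}/320\}$. Then $h\in\mathcal H_{k,s}$, and the right side is at least
$$
\frac{a\sqrt{d'kT}}{80}\gtrsim\min\{s\sqrt{kT},\ d'k\}.
$$
Since $d'k\ge\min\{dk,T/2\}$, some label sequence gives the claimed regret. ∎

### C.3 Proof of Proposition 5

Apply Lemma 3 with $L=T$ and $k=\lceil\sqrt T\rceil$, and let $f_t=((b_l*u)_t)_l\in\mathbb R^K$. Draw $c=\pm e_l/3$ with a uniform sign and a uniform index, and set $h=\sum_lc_lb_l$. Let $y_t=c^\top f_t+\xi_t$, where the $\xi_t$ are independent and uniform on $\{\pm1/2\}$. By Part 2, $\|\Gamma(h)\|_*\le1$ and $|y_t|\le1$. The expected regret equals $\sum_t\mathbb E(\hat y_t-c^\top f_t)^2$.

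For a linear forecaster, this quantity depends only on the first two moments of $(c,\xi)$. We may therefore evaluate it with independent $c\sim\mathcal N(0,I/(9K))$ and $\xi_t\sim\mathcal N(0,1/4)$. In that model, the error in round $t$ is at least the posterior variance
$$
f_t^\top\Big(9KI+4\sum_{\tau<t}f_\tau f_\tau^\top\Big)^{-1}f_t\ge\frac{\|f_t\|^2}{9K+100T/K},
$$
where the inequality uses Part 3. By Part 4, the sum over $t$ is at least $(T/8)/(9K+100T/K)\gtrsim\sqrt T$. ∎

## D Detail on the minimax characterization

Both classes in Theorem 4 contain $\mathcal H_{k,s_k}$ for every $k$, so the lower bounds follow from Theorem 3.

The upper bounds are trivial if $M_T(s)=T$. Otherwise, set
$$
M=\max\{1,M_T(s)\}<T,\qquad m=\lfloor M/d\rfloor,\qquad\lambda=T/M.
$$
For $k>m$, both $dk$ and $T$ exceed $M$. Definition (1) therefore forces
$$
s_k\le\frac M{\sqrt{kT}}\quad\text{for }k\in[m+1:T],\qquad\text{and hence}\qquad\lambda\sum_{k=m+1}^Ts_k^2\le M(1+\log T).\tag{8}
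$$

### D.1 Proof of Theorem 4(a)

Keep the top $k$ singular values and average over their cyclic permutations. Monotonicity, symmetry and convexity of $\mathsf N$ give
$$
\sigma_k\le\frac1k\sum_{i\le k}\sigma_i\le s_k.
$$
If $m\ge1$, this and (8) yield
$$
\sqrt{d\lambda}\sum_{k\le m}\sigma_k\le\sqrt{d\lambda}\,(m+1)s_{m+1}\le\sqrt{d(m+1)M}\le\sqrt2M.
$$
If $m=0$, the sum is empty. Theorem 2 and (8) now give regret $O(M\log T)$. ∎

### D.2 Proof of Theorem 4(b)

We aggregate ridge regressions whose centers are frozen at the points of a net of order-$m$ systems.

**Step 1: model reduction.** The Adamyan–Arov–Krein theorem for block Hankel operators [Pel03, Chapter 4] provides a possibly complex filter $h'$ such that $\Gamma(h')$ has rank at most $m$ and $D=\Gamma(h-h')$ has operator norm $\sigma_{m+1}$. The rank bound also gives $\sigma_{k+m}(D)\le\sigma_k$. Since $\Gamma_T(h-h')$ has $T$ rows, (8) yields
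$$
\lambda\|\Gamma_T(h-h')\|^2\le\lambda\Big(2ms_{m+1}^2+\sum_{k=m+1}^Ts_k^2\Big)\le M(3+\log T).\tag{9}
$$

**Step 2: a net.** The range of $\Gamma(h')$ is a subspace of $\ell_2$ of dimension at most $m$, invariant under the backward shift. Identify sequences with power series. By Beurling's theorem, such a subspace lies in the span of an orthonormal Takenaka–Malmquist system
$$
g_i(\zeta)=\frac{\sqrt{1-|a_i|^2}}{1-\bar a_i\zeta}\prod_{i'<i}\frac{\zeta-a_{i'}}{1-\bar a_{i'}\zeta},\qquad|a_i|<1,\quad i\in[1:m].
$$
Expanding the first block column of $\Gamma(h')$ gives $h'_j=\sum_ig_i[j]\,\beta_i^\top$, where $g_i[j]$ is the $j$-th Taylor coefficient. Here $\beta_i\in\mathbb C^d$ and $\|\beta_i\|\le\|\Gamma(h')\|_{\mathrm{op}}\le2s_1$.

Let $\delta=(T(2+s_1))^{-12}$. Round each $a_i$ to a fixed $\delta$-net of the open unit disc, and each $\beta_i$ to a fixed $\delta$-net of its ball. Call the resulting filter $h''$. The logarithm of the number of possible $h''$ is $O(dm\log(T(2+s_1)))$.

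To bound the rounding error, truncate all power series to $T$ terms. Multiplication by $(\zeta-a)/(1-\bar a\zeta)$ is then a contraction. Rounding changes its $j$-th coefficient by at most $(j+1)\delta$, so it changes this operator by at most $T^2\delta$. The leading factor of $g_i$ has norm at most one and changes by at most $\sqrt T(\sqrt{2\delta}+T\delta)$. Since $m<T$, each truncated $g_i$ changes by at most $4T^3\sqrt\delta$. Therefore
$$
\sum_{j<T}\|h'_j-h''_j\|\le T^{3/2}\big(8s_1T^3\sqrt\delta+\delta\big)\le\frac1T.\tag{10}
$$

**Step 3: aggregation.** For every possible $h''$, run Algorithm 1 with its center frozen at $P=\mathcal W(\Gamma_T(\operatorname{Re}h''))$. Aggregate these forecasters by exponential weights. Since $dm\le M$, aggregation costs $O(M\log(T(2+s_1)))$.

For the $h''$ obtained from $h$, set $W=P+\mathcal W(\Gamma_T(h-\operatorname{Re}h'))$. By (6), (7), (9) and Lemma 2, its forecaster has loss at most
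$$
\sum_t(y_t-Wz_t)^2+O(M\log T).
$$
By (10), $|Wz_t-(h*u)_t|\le1/T$ for all $t$. We may assume that the total loss $L_h$ of $h$ is at most $4T$, since the regret is otherwise negative. Then
$$
\sum_t(y_t-Wz_t)^2\le\big(\sqrt{L_h}+T^{-1/2}\big)^2\le L_h+5.
$$
Adding the aggregation cost completes the proof. ∎
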